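# On the Recovery of Density Ratios from One-Dimensional Wasserstein Distances with Five Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distance between two distributions does not determine their KL-divergence. We ask whether its finite-sample expectations do. Five points are drawn from an unknown distribution on the line and $M$ points from another, and only the expected Wasserstein distance between the two samples is recorded. We prove that this single sequence in $M$ determines the law of the density ratio, and hence every $f$-divergence. The distributions need only be atomless with finite means, the second having an interval as its support. Under a common-support and asymmetry condition, the sequence determines both distributions up to a joint translation and reflection. The number five is optimal: all the sequences for one to four points, taken together, do not determine the KL-divergence. Recovery also fails for equal sample sizes and for the quadratic transport cost.

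## 1 Introduction

Transport distances measure how far probability mass must move. The KL and Jensen–Shannon (JS) divergences instead measure pointwise density ratios. Jang et al. (2026) asked whether the one-dimensional Wasserstein distance with finite samples can register density, or rate, differences as the KL-divergence does. They computed its expectation for the spikes of two constant-rate Poisson processes and described its dependence on the two rates and a shift.

In this paper, we study the nonparametric inverse problem. Both distributions are unknown, and the data are the expected distances at various sample sizes. *Can the KL-divergence be recovered from these numbers, and how many points must the smaller sample contain?* The population distance cannot answer this, since it is just the difference of the means whenever the distributions are stochastically ordered. The information must come from the finite-sample bias.

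That bias is usually treated as an error to bound or remove (Fatras et al. 2020; Papp and Sherlock 2022; Boïté, Delon, and Nadjahi 2026). The closest identification results we know recover *one* distribution, either from its expected order statistics (Hoeffding 1953; Chan 1967; Pollak 1973) or from its Wasserstein distances to known point masses (Gehér, Titkos, and Virosztek 2020). Our data contain no known reference and mix *two* unknown distributions in each number. Mémoli and Needham (2018) study inverse problems of a similar spirit for distance distributions. ROC curves, which we use throughout, are related to divergences by Reid and Williamson (2011) and to Wasserstein tests by Ramdas, García Trillos, and Cuturi (2017). We know of no earlier result that recovers density ratios from expected transport costs.

Section 2 sets up the problem. Section 3 shows that five points suffice, and Section 4 gives three settings in which recovery is impossible. The main proofs are in Appendix A.

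## 2 Background

Let $\mu,\nu$ be probability measures on $\mathbb R$ with finite means and CDFs $P,Q$. Their Wasserstein distance is $W(\mu,\nu)=\int|P-Q|\,dx$. For the empirical measures of independent i.i.d. samples, set
$$w_{N,M}=\mathbb E[W(\hat\mu_N,\hat\nu_M)].$$
We write $\bar p=1-p$ and $\pi_{N,i}(p)=\binom Ni p^i\bar p^{N-i}$. A tilde marks quantities belonging to a second pair $(\tilde\mu,\tilde\nu)$.

Call $(\mu,\nu)$ **admissible** if both measures are atomless with finite means and the support of $\nu$ is an interval, possibly unbounded. Its ROC curve, and that of the reflected pair, are the continuous nondecreasing functions
$$R(q)=P(Q^{-1}(q)),\qquad R^*(q)=1-R(1-q),\qquad 0<q<1.$$
Call an admissible pair **analytic** if $R$ and $Q^{-1}$ are real analytic on $(0,1)$.

Let $r$ be the density with respect to $\nu$ of the absolutely continuous part of $\mu$. For convex $f$ with $f(1)=0$, and $y\sim\nu$,
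$$D_f(\mu\|\nu)=\mathbb E f(r(y))+(1-\mathbb E\,r(y))\lim_{t\to\infty}f(t)/t,$$
with $0\cdot\infty=0$. The law of $r(y)$ therefore determines both KL-divergences, the JS-divergence and the total variation distance.

Define a measure $\rho$ on the open square $(0,1)^2$ by
$$\int h\,d\rho=\frac12\int_{\mathbb R}\big[h(P,Q)+h(\bar P,\bar Q)\big]\,dx,$$
where $h$ is extended by zero to the boundary. Its support is the part of the two curves $p=R(q)$ and $p=R^*(q)$ inside the open square. Finite means imply $\int p\bar p\,d\rho<\infty$.

Empirical CDFs have scaled binomial marginals, a standard starting point (Bobkov and Ledoux 2019). Since $|x-y|=x+y-2\min(x,y)$, we obtain
$$w_{N,M}=w_{1,1}-2\int K_{N,M}\,d\rho,\tag{1}$$
$$K_{N,M}(p,q)=\sum_{i=1}^{N-1}\sum_{j=1}^{M-1}\Big[\min\Big(\frac iN,\frac jM\Big)-\frac{ij}{NM}\Big]\pi_{N,i}(p)\pi_{M,j}(q).$$
Here we used that $K_{N,M}$ vanishes on the boundary and is invariant under $(p,q)\mapsto(\bar p,\bar q)$.

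## 3 Rate and Support Decoding from Wasserstein Distances with Finite Samples

We recover density ratios in Section 3.1 and positions in Section 3.2. Section 3.3 applies the results to Poisson processes.

### 3.1 Rate Difference Decoding

The main result says that five points from $\mu$ reveal everything that larger samples reveal through the expected distance.

**Proposition 3.1.** *For two admissible pairs, the following are equivalent:*

1. *$w_{5,M}=\tilde w_{5,M}$ for all sufficiently large $M$;*
2. *$\rho=\tilde\rho$ and $w_{1,1}=\tilde w_{1,1}$;*
3. *$w_{N,M}=\tilde w_{N,M}$ for all $N,M\ge1$.*

**Proof.** See Appendices A.1–A.3. □

The number five arises as follows. At each level $q$, the measure $\rho$ has at most two atoms, described by two positions and two weights. A sample of size $N$ involves $N-1$ moments of these atoms, so $N=5$ supplies the four moments required. The difficulty is that each $w_{5,M}$ mixes all four moments at all levels. We separate them using the four nonzero residues of $M$ modulo $5$.

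**Proposition 3.2.** *Under the conditions of Proposition 3.1, the law of $r$ under $\nu$ equals the law of $\tilde r$ under $\tilde\nu$. In particular, $D_f(\mu\|\nu)=D_f(\tilde\mu\|\tilde\nu)$ for every $f$.*

**Proof.** See Appendix A.4. □

**Larger fixed samples.** It is not automatic that a larger $N$ also works, because more moments are then mixed together. For analytic pairs they can always be separated.

**Proposition 3.3.** *For two analytic pairs, Proposition 3.1 holds with $5$ replaced by any fixed $N\ge5$.*

**Proof.** See Appendix A.5. □

Combined with Proposition 4.1 below, this gives an exact threshold. Among analytic pairs, the sequence $(w_{N,M})_{M\ge1}$ determines all $f$-divergences **if and only if $N\ge5$**.

### 3.2 Support Difference Decoding

Translating or reflecting both distributions leaves the data unchanged. Under an asymmetry condition, this is the only ambiguity.

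**Proposition 3.4.** *Let $(\mu,\nu)$ be admissible, with equal supports and $R(q)\ne R^*(q)$ for all $q\in(0,1)$. Every admissible pair with the same sequence $(w_{5,M})_M$ is the image of $(\mu,\nu)$ under a map $x\mapsto\pm x+x_0$.*

**Proof.** See Appendix A.4. □

The condition holds if $P>Q$ in the interior of the common support, since then $R(q)>q>R^*(q)$. Exponential laws with different rates are an example. It also holds for any two Gaussians with different means: there $R(q)=\Phi(m+s\Phi^{-1}(q))$ with $m\neq0$, and $R^*$ has $-m$ in place of $m$.

Some condition is needed. When $\mu=\nu$, the data depend only on the quantile ranges $Q^{-1}(\bar q)-Q^{-1}(q)$.

### 3.3 Discussion on Time-Varying Rates

Let an admissible pair have densities $\mu(t),\nu(t)$, and consider independent Poisson processes with rates $\lambda_1\mu(t)$ and $\lambda_2\nu(t)$. Let $\mathcal W(\lambda_1,\lambda_2)$ be the expected Wasserstein distance between the two complete spike trains, given that both are nonempty. Conditionally on the counts, the spikes are i.i.d., so
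$$(e^{\lambda_1}-1)(e^{\lambda_2}-1)\,\mathcal W(\lambda_1,\lambda_2)=\sum_{N,M\ge1}\frac{\lambda_1^N\lambda_2^M}{N!\,M!}\,w_{N,M}.$$
The series is entire because $0\le w_{N,M}\le w_{1,1}$. Hence the values of $\mathcal W$ on any nonempty open set determine every $f$-divergence between the rate profiles. Under the assumptions of Proposition 3.4, they determine both profiles up to a common shift and time reversal.

## 4 Counterexamples

We now show that recovery fails if the small sample is made smaller, the sample sizes are forced to be equal, or the cost is made quadratic.

### 4.1 At Most Four Points

The failure already occurs for two constant rates and a shift.

**Proposition 4.1.** *Let $\mu=\mathcal U[-1,3]$ and $\nu=\mathcal U[0,1]$. There is an analytic pair with $\tilde w_{N,M}=w_{N,M}$ for all $N\le4$ and all $M$, but $D_{KL}(\tilde\nu\|\tilde\mu)>D_{KL}(\nu\|\mu)$.*

**Proof.** See Appendix A.6. □

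### 4.2 Equal Sample Sizes

The sequence $w_{N,N}$ is symmetric in $\mu$ and $\nu$, so it cannot determine the KL-divergence. It also misses total variation, which is symmetric.

**Proposition 4.2.** *There are two admissible pairs with $w_{N,N}=\tilde w_{N,N}$ for all $N$ and different total variation distances.*

**Proof.** See Appendix A.7. □

### 4.3 Quadratic Cost

For $\mu=\mathcal N(m,s_1^2)$ and $\nu=\mathcal N(0,s_2^2)$, expanding the squared difference of the empirical quantile functions gives
$$\mathbb E[W_2^2(\hat\mu_N,\hat\nu_M)]=m^2+s_1^2+s_2^2-2s_1s_2c_{N,M},$$
where $c_{N,M}$ depends only on the sample sizes. The pure shift $(m,s_1,s_2)=(3/2,1,1)$ and the pure scale difference $(0,2,1/2)$ thus give identical data for all $N,M$. Their divergences $D_{KL}(\mu\|\nu)$ are $9/8$ and $15/2-\log4$.

## 5 Conclusion

For admissible pairs, the finite-sample expectations of the one-dimensional Wasserstein distance contain all the information measured by $f$-divergences. Five points from one distribution suffice to expose it, and four do not.

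These results concern exact expectations, and we have not proved stability under noise. We also leave open whether each fixed $N\ge6$ suffices without analyticity.

## A Derivations and Proofs

### A.1 The Effect of One Additional Sample

We begin with a special case of the classical formula for the difference of consecutive Bernstein polynomials (Temple 1954; Aramă 1957). For $0<\xi<1$, put
$$\phi_M(q)=\sum_k|k/M-\xi|\,\pi_{M,k}(q),\qquad j=\lfloor M\xi\rfloor+1,\qquad\theta=\{M\xi\}.$$
Then
$$\phi_M-\phi_{M+1}=\frac2M\gamma_M(\xi)\,q^j\bar q^{M+1-j},\qquad\gamma_M(\xi)=\min\Big\{\theta\tbinom M{j-1},\,\bar\theta\tbinom Mj\Big\}.\tag{2}$$

To see this, expand the left side in the basis $\pi_{M+1,k}$. The coefficients are
$$\tfrac k{M+1}\big|\tfrac{k-1}M-\xi\big|+\big(1-\tfrac k{M+1}\big)\big|\tfrac kM-\xi\big|-\big|\tfrac k{M+1}-\xi\big|.$$
They vanish unless $k=j$. In that case the coefficient is $\frac2M\min\{\theta\frac j{M+1},\bar\theta(1-\frac j{M+1})\}$, which gives (2). The first entry attains the minimum exactly when $\theta\le1-\xi$.

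Fix $N$ and two admissible pairs. For $1\le i\le N-1$, let $\sigma_i$ be the $q$-marginal of $\pi_{N,i}(p)(\rho-\tilde\rho)$. This is a finite signed measure on $(0,1)$, and $\sigma_{N-i}$ is its mirror image.

Suppose that $w_{N,M}=\tilde w_{N,M}$ for all large $M$. Apply (2) with $\xi=i/N$ and combine the equal terms $i$ and $N-i$. For all large $M$, this gives
$$\sum_{1\le i\le N/2}\epsilon_i\,\gamma_M(i/N)\int q^{j_i}\bar q^{M+1-j_i}\,d\sigma_i=0,\tag{3}$$
where $j_i=\lfloor Mi/N\rfloor+1$, and $\epsilon_i=1$ except that $\epsilon_{N/2}=1/2$.

**Lemma A.1.** *If $N\ge5$ and all $\sigma_i$ vanish, then $\rho=\tilde\rho$.*

**Proof.** The $\pi_{N,i}$ with $1\le i\le N-1$ span the polynomials $p\bar p\,p^k$ with $k\le N-2$. Thus the finite measures $p\bar p\rho$ and $p\bar p\tilde\rho$ have the same $q$-marginal, and their conditional laws given $q$ almost everywhere share their moments of orders $0$ to $3$. Each conditional law is supported on at most two points. The difference is supported on at most four, so it vanishes by the Vandermonde determinant. □

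### A.2 Proof of Proposition 3.1

Equation (1) shows that statement 2 implies statement 3, which contains statement 1. Assume statement 1. By Lemma A.1 and (1), it suffices to prove $\sigma_1=\sigma_2=0$ for $N=5$.

**Reduction to a convolution equation.** Write $M=5n+m$ with $1\le m\le4$. For $i=1$, we have $5\gamma_M(1/5)=m\binom Mn$, and the monomial in (3) is $q\bar q(q\bar q^4)^n\bar q^{m-1}$. For $i=2$, the monomial is $q\bar q(q^2\bar q^3)^n$ times the factor listed below.

| $m$ | $5\gamma_M(2/5)$ | factor | $\gamma_M(2/5)/\gamma_M(1/5)$ |
|---|---|---|---|
| 1 | $2\binom M{2n}$ | $1$ | $H_n$ |
| 2 | $\binom M{2n+1}$ | $\bar q$ | $H_n/2$ |
| 3 | $\binom M{2n+1}$ | $q\bar q$ | $4\kappa_nH_n/9$ |
| 4 | $3\binom M{2n+1}$ | $q\bar q^2$ | $4\kappa_nH_n/3$ |

Here
$$\kappa_n=\frac{n+3/4}{n+2/3},\qquad H_n=\frac{2\,n!\,(4n+1)!}{(2n)!\,(3n+1)!}.$$
Comparing consecutive ratios shows that, for a constant $h>0$,
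$$H_n=h\Big(\frac{64}{27}\Big)^nG_n,\qquad G_n=\frac{\Gamma(n+\frac34)\Gamma(n+\frac54)}{\Gamma(n+\frac23)\Gamma(n+\frac43)}.$$

Set $v=5\bar q$ and
$$X(v)=\frac{v^4(5-v)}{256},\qquad Y(v)=\frac{v^3(5-v)^2}{108},$$
$$\alpha(v)=(1,v,v^2,v^3),\qquad\beta(v)=\Big(1,\ \frac v2,\ \frac49v(5-v),\ \frac43v^2(5-v)\Big).$$
The functions $X$ and $Y$ are unimodal on $(0,5)$, with maximum $1$ at $v=4$ and $v=3$ respectively. Multiplying the $m$-th equation by $5^{m-1}$ and cancelling common factors turns (3) into
$$\int X^n\alpha\,q\bar q\,d\sigma_1+G_n\operatorname{diag}(1,1,\kappa_n,\kappa_n)\int Y^n\beta\,hq\bar q\,d\sigma_2=0.\tag{4}$$

Gauss's summation theorem states that
$${}_2F_1(x,y;z;1)=\frac{\Gamma(z)\Gamma(z-x-y)}{\Gamma(z-x)\Gamma(z-y)}\qquad\text{for }z>\max(0,x+y).$$
Take $(x,y,z)=(\frac1{12},-\frac7{12},n+\frac34)$ and express each $1/(z)_k$ as a beta integral. We get $G_n=1+\int_0^\infty e^{-nt}g(t)\,dt$, where
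$$g(t)=e^{-3t/4}\sum_{k\ge1}\frac{(\frac1{12})_k(-\frac7{12})_k}{k!\,(k-1)!}(1-e^{-t})^{k-1}.$$
All coefficients are negative, which justifies termwise integration and shows that $g$ is integrable. It is also smooth on $[0,\infty)$.

Likewise, $\kappa_n=1+\frac1{12}\int_0^\infty e^{-nt}e^{-2t/3}dt$. The matrix in (4) is therefore $I+\int_0^\infty e^{-nt}\Lambda(t)\,dt$, where $\Lambda$ is smooth and integrable, with
$$\Lambda(0)=g(0)I+J/12,\qquad J=\operatorname{diag}(0,0,1,1).$$

Let $\mathbf m_1$ and $\mathbf m_2$ be the images of the vector measures $\alpha q\bar q\,\sigma_1$ and $\beta hq\bar q\,\sigma_2$ under $t=-\log X$ and $t=-\log Y$. By the Weierstrass approximation theorem, a finite signed measure on $[0,\infty)$ is zero if its Laplace transform vanishes at all large integers. Hence
$$\mathbf m_1(dt)+\mathbf m_2(dt)+(\Lambda*\mathbf m_2)(t)\,dt=0.\tag{5}$$

**Elimination of $\mathbf m_1$.** For $t\ge0$, let $b\le4\le a$ be the solutions of $X=e^{-t}$ in $(0,5)$, and let $d\le3\le c$ be those of $Y=e^{-t}$. Put
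$$s=a+b,\qquad\ell_1=(ab,-s,1,0),\qquad\ell_2=(0,ab,-s,1).$$
Both vectors annihilate $\alpha(a)$ and $\alpha(b)$, so
$$\ell_i(t)\cdot\mathbf m_2(dt)=-\ell_i(t)\cdot(\Lambda*\mathbf m_2)(t)\,dt,\qquad i=1,2.\tag{6}$$

The direction of $\mathbf m_2$ at $t$ lies in the plane $V(t)=\operatorname{span}\{\beta(c),\beta(d)\}$. This plane extends continuously to $V(0)=\operatorname{span}\{\beta(3),\beta'(3)\}$. Define
$$A(v)=\ell_1\cdot\beta(v)=ab-\tfrac12sv+\tfrac49v(5-v),$$
$$B(v)=\ell_2\cdot\beta(v)=v\big[\tfrac12ab+\tfrac49(5-v)(3v-s)\big],$$
$$\Delta(t)=A(d)B(c)-A(c)B(d).$$
For $t>0$, the map $(\ell_1,\ell_2)$ is injective on $V(t)$ exactly when $\Delta(t)\ne0$. It is also injective on $V(0)$, because there $A(3)B'(3)-A'(3)B(3)=2000/9$.

The next lemma, proved in Appendix A.3, controls the remaining values of $t$.

**Lemma A.2.** *For $t>0$ we have $A(d)>0$. Put*
$$\lambda=-B(d)/A(d),\qquad\ell=\ell_2+\lambda\ell_1,\qquad z=A(d)\beta(c)-A(c)\beta(d).$$
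*At every zero of $\Delta$ in $(0,\infty)$, both $\Delta'(t)<0$ and $\ell\cdot Jz<0$.*

**Uniqueness.** Suppose $\mathbf m_2\neq0$. Let $t_0$ be the smallest point of its support, and put $T(t)=|\mathbf m_2|([t_0,t])$. We show that, on some interval $[t_0,t_0+\varepsilon]$,
$$|\mathbf m_2|(dt)\le C\,T(t)\,dt.\tag{7}$$
Gronwall's inequality then gives $T=0$ on that interval, a contradiction.

If $(\ell_1,\ell_2)$ is injective on $V(t_0)$, it is uniformly injective nearby, and (6) gives (7).

Otherwise $t_0>0$ and $\Delta(t_0)=0$. Near $t_0$, write $\mathbf m_2=\beta(d)\,\omega_1+z\,\omega_2$ with finite scalar measures $\omega_1,\omega_2$. By construction, $\ell_1\cdot z=\ell\cdot\beta(d)=0$ and $\ell\cdot z=\Delta$. Thus (6) gives
$$|\omega_1|\le CT\,dt,\qquad\Delta\,\omega_2=-\varphi\,dt,\qquad\text{where }\varphi=\ell\cdot(\Lambda*\mathbf m_2).$$

Let $\eta=\ell\cdot\Lambda(0)z=g(0)\Delta+\ell\cdot Jz/12$. By Lemma A.2, $\eta(t_0)<0$, and $\eta/\Delta>0$ just to the right of $t_0$.

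The function $\varphi/\Delta$ is integrable there and $\Delta$ has a simple zero. The limit $\varphi(t_0+)=\eta(t_0)\,\omega_2(\{t_0\})$ must therefore vanish. So $\omega_2$ has no atom at $t_0$, and it has density $-\varphi/\Delta$. It follows that $\varphi$ is absolutely continuous, and differentiating its definition gives
$$\varphi'=-(\eta/\Delta)\varphi+O(T)\quad\text{a.e.}$$
Since $\eta/\Delta>0$, we get $|\varphi|'\le CT$ and hence $|\varphi(t)|\le C(t-t_0)T(t)$. Dividing by $|\Delta|$ yields $|\omega_2|\le C'T\,dt$, which proves (7).

Thus $\mathbf m_2=0$, and $\mathbf m_1=0$ by (5). For $t>0$, the vectors $\alpha(a),\alpha(b)$ are linearly independent, and so are $\beta(c),\beta(d)$. The value $t=0$ has a single preimage under each map. Therefore $\sigma_1=\sigma_2=0$. ∎

### A.3 Proof of Lemma A.2

**Step 1: signs.** Since $Y>X$ on $(0,3]$, we have $d<b$. Hence $sd/2<ab$ and $A(d)>0$. Since $s<9<3c$, also $B(c)>0$.

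For $0<x<2$, the derivative of $\log[Y(3+x)/Y(3-x)]$ is $\frac{18}{9-x^2}-\frac8{4-x^2}<0$. This implies $c+d<6$. Using $s>4$, we obtain
$$A(c)-A(d)=(c-d)\big[\tfrac49(5-c-d)-\tfrac s2\big]<0,$$
$$\frac{B(c)}c-\frac{B(d)}d=\tfrac49(c-d)\big[15+s-3(c+d)\big]>0.$$
If $B(d)\ge0$, then $\Delta\ge A(d)(B(c)-B(d))>0$. If $B(d)<0\le A(c)$, again $\Delta>0$. At a zero of $\Delta$, both $A(c)$ and $B(d)$ are therefore negative.

**Step 2: a zero requires $b<1$.** For $0<v<5$, put $u=\frac49v(5-v)\le\frac{25}9$. Then
$$A(v)+B(v)=u(1+3v)-(a+b)(u+v/2)+ab(1+v/2),$$
which increases with $b$ when $a$ is held fixed. If $b\ge1$, the bounds $v(a-3v)\le a^2/12$ and $4<a<5$ give
$$A(v)+B(v)\ge a-\frac v2-u(a-3v)\ge a\Big(1-\frac{5a}{27}\Big)+v\Big(\frac{a^2}{27}-\frac12\Big)>0.$$
At a zero we would have $B(c)>|A(c)|$ and $A(d)>|B(d)|$, which forces $\Delta>0$. Hence $b<1$.

**Step 3: bounds for $b<1$.** Put $e=5-c$ and $f=5-a$. The defining equations become
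$$d^3(5-d)^2=c^3e^2=\tfrac{27}{64}b^4(5-b),\qquad a^4f=b^4(5-b).$$
As $b^4(5-b)<4$, they give $d<1/2$, $e<1/8$ and $f<1/64$. So $5-d>4.5$, $c^3>115$ and $a^4>600$. Substituting back gives
$$0.4\,b^{4/3}<d<0.44\,b,\qquad e<b^2/7,\qquad f<b/150.$$

Let $D$ denote differentiation with respect to $\log b$, and put $\chi=4-b/(5-b)\in(3.75,4)$. Then
$$D\log d=\frac{\chi}{3-\frac{2d}{5-d}}\in(0,1.43),\qquad D\log e=\frac\chi{2-\frac{3e}c}\in(1.8,2.1),$$
$$Df=\frac{f\chi}{1-4f/a}\in(0,0.03b).$$
Consequently $0<Ds<b$, $D(ab)>4.96b$ and $0<Dd<0.63b$.

**Step 4: the sign of $\Delta'$.** Write $\Delta=c\,(n_2n_4-d\,n_1n_3)$, where
$$n_1=-\frac{A(c)}c=\frac s2-\frac{ab}c-\frac{4e}9,\qquad n_2=\frac{B(c)}c=\frac{ab}2+\frac49e(3c-s),$$
$$n_3=-\frac{B(d)}d=\frac49(5-d)(s-3d)-\frac{ab}2,\qquad n_4=A(d)=ab-d\,y,$$
and $y=s/2-20/9+4d/9\in(0,1)$. At a zero of $\Delta$, all four $n_i$ are positive by Step 1. Step 3 gives the following estimates.

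- $Dn_1<b/2-4.96b/5<0$.
- $Dn_3<20b/9-2.48b<0$.
- $D\log(ab)>0.99$ and $D\log[e(3c-s)]>1.8-1.8/8.6>1$, so $D\log n_2>0.99$.
- $Dy<0.78$, so $Dn_4>(4.96-0.63-0.35)b$. Since $4.55b<n_4<5b$, we get $D\log n_4>0.79$.

Thus
$$D\log(n_2n_4)>1.78>1.43>D\log(d\,n_1n_3),$$
and $D\Delta>0$ at the zero. Since $db/dt<0$, we conclude that $\Delta'(t)<0$.

**Step 5: the sign of $\ell\cdot Jz$.** We have $\ell\cdot J\beta(v)=\frac49v(5-v)(\lambda-s+3v)$. Hence, at a zero of $\Delta$,
$$\tfrac94\,\ell\cdot Jz=n_4\,ce\,(\lambda-s+3c)-c\,n_1\,d(5-d)(s-3d-\lambda).$$
From $n_3<100/9$ we get $0<\lambda=d\,n_3/n_4<1.1$. Also
$$n_1=\frac a2-b\Big(\frac ac-\frac12\Big)-\frac{4e}9>1.9,$$
so $c\,n_1>9$.

The first product is less than $5b\cdot5\cdot(b^2/7)\cdot11.2=40b^3$. The second exceeds $9\cdot0.4b^{4/3}\cdot4.5\cdot3.5>56b^{4/3}$. As $b<1$, their difference is negative. ∎

### A.4 Proofs of Propositions 3.2 and 3.4

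Since $\rho=\tilde\rho$, their supports agree. That is, for every $q\in(0,1)$,
$$\{R(q),R^*(q)\}\cap(0,1)=\{\tilde R(q),\tilde R^*(q)\}\cap(0,1).\tag{8}$$

**Proposition 3.2.** Put $U=\max(R,R^*)$, so that $U^*(q):=1-U(1-q)$ equals $\min(R,R^*)$. We first show that $U=\tilde U$.

Suppose $U(q_0)>\tilde U(q_0)$. By (8), $U=1$ wherever $U>\tilde U$. On $(0,q_0]$, the function $U$ therefore takes no value in $(\tilde U(q_0),1)$. Continuity and monotonicity give $U\equiv1$, and hence $U^*\equiv0$. By (8), $\tilde R$ then takes only the values $0$ and $1$, so it is constant and $\tilde U\equiv1$. This is a contradiction. By symmetry, $U=\tilde U$.

On the interior of the support of $\nu$, the map $Q$ is a homeomorphism onto $(0,1)$. It carries $\nu$ to Lebesgue measure and the restriction of $\mu$ to $dR$. Hence $r\circ Q^{-1}=R'$ almost everywhere.

The derivatives of $R$ and $R^*$ agree almost everywhere on $\{R=R^*\}$. So the unordered pairs $\{R',(R^*)'\}$ and $\{U',(U^*)'\}$ coincide almost everywhere. Moreover, $(R^*)'(q)=R'(1-q)$, and likewise for $U$. For every bounded Borel function $F$, it follows that
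$$\int F(r)\,d\nu=\int_0^1F(R')\,dq=\int_0^1F(U')\,dq.$$
The right side is the same for both pairs. ∎

**Proposition 3.4.** Here $R$ and $R^*$ take distinct values in $(0,1)$. By (8) and continuity, either $\tilde R=R$ or $\tilde R=R^*$. After reflecting the second pair, we may assume $\tilde R=R$.

The restriction of $\rho$ to the curve $p=R(q)$ has $q$-marginal $\frac12dQ^{-1}$. Hence $Q^{-1}-\tilde Q^{-1}$ is constant, and a translation makes $\tilde\nu=\nu$. Then $\tilde P=R\circ Q=P$ in the interior of the support. Since $R(0+)=0$ and $R(1-)=1$, we conclude that $\tilde\mu=\mu$. ∎

### A.5 Proof of Proposition 3.3

Each $\sigma_i$ now has an integrable analytic density on $(0,1)$, which we also call $\sigma_i$. By Lemma A.1 and (1), it suffices to show that all Taylor coefficients of $\sigma_i$ at $\xi_i=i/N$ vanish, for $1\le i\le N/2$. Suppose not. Let $k\ge0$ be minimal such that some coefficient of order $2k-1$ or $2k$ is nonzero.

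**The leading term of (3).** Let $M\to\infty$ within a residue class modulo $N$, so that each $\theta=\{M\xi\}$ is fixed. After multiplication by $M+2$, the term of (3) for $\xi=\xi_i$ becomes
$$\epsilon_i(\psi_\xi(\theta)+o(1))\,\mathbb E\,\sigma_i(Z),\qquad\psi_\xi(\theta)=\min(\xi\theta,\bar\xi\bar\theta).$$
Here $Z\sim\mathrm{Beta}(j+1,M+2-j)$, with mean $m=\xi+(2-\theta-3\xi)/(M+3)$. Integration by parts shows that its central moments satisfy
$$(M+3+n)\,c_{n+1}=n\,[m\bar m\,c_{n-1}+(1-2m)c_n].$$
By induction, $M^nc_{2n}$ and $M^nc_{2n-1}$ have limits independent of $\theta$, and the first limit is positive. Recentering at $\xi$ gives three facts.

- $M^k\mathbb E(Z-\xi)^{2k}$ has a positive limit independent of $\theta$.
- For $k\ge1$, the limit of $M^k\mathbb E(Z-\xi)^{2k-1}$ is affine in $\theta$ with nonzero slope.
- $M^k\mathbb E|Z-\xi|^{2k+1}\to0$.

Outside any neighborhood of $\xi$, the density of $Z$ is uniformly exponentially small. Taylor expansion in (3) therefore yields
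$$\sum_{1\le i\le N/2}\psi_{\xi_i}(\{M\xi_i\})\,(u_i+v_i\{M\xi_i\})=0\quad\text{for all }M\in\mathbb Z,\tag{9}$$
with constants $u_i,v_i$ that are not all zero. If $N$ is even, then $v_{N/2}=0$, because $\sigma_{N/2}$ is symmetric about $1/2$.

**Linear independence.** Let $\mathcal B_2,\mathcal B_3$ be the periodic Bernoulli functions, equal to $x^2-x+\frac16$ and $x^3-\frac32x^2+\frac12x$ on $[0,1]$. Direct substitution gives, for $0\le\theta<1$,
$$\mathcal B_2(\theta+\xi)-\mathcal B_2(\theta)=2\psi_\xi(\theta)-\xi\bar\xi,$$
$$\mathcal B_3(\theta+\xi)-\mathcal B_3(\theta)=3\psi_\xi(\theta)(\theta-\bar\xi)+\mathcal B_3(\xi).$$
Put $u_i'=(u_i+\bar\xi_iv_i)/2$ and $v_i'=v_i/3$. By (9), the periodic sequence
$$M\mapsto\sum_i\big[u_i'\mathcal B_2(M\xi_i)+v_i'\mathcal B_3(M\xi_i)\big]$$
has constant increments, so it is constant. Taking even and odd parts shows that the $\mathcal B_2$ sum is constant and the $\mathcal B_3$ sum is zero.

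Up to nonzero factors, $\mathcal B_2(x)$ and $\mathcal B_3(x)$ equal $\sum_{n\ge1} n^{-2}\cos2\pi nx$ and $\sum_{n\ge1} n^{-3}\sin2\pi nx$. We apply classical Möbius inversion: replace $M$ by $nM$, multiply by the Möbius function of $n$ over $n^2$ or $n^3$ respectively, and sum over $n$. This shows that $\sum_iu_i'\cos(2\pi Mi/N)$ is constant and $\sum_iv_i'\sin(2\pi Mi/N)$ is zero.

Orthogonality on $\mathbb Z/N\mathbb Z$, together with $v_{N/2}=0$, forces all $u_i'$ and $v_i'$ to vanish. This is a contradiction. ∎

### A.6 Proof of Proposition 4.1

Here $R(q)=(q+1)/4$ and $R^*(q)=(q+2)/4$. Relative to $dq$, the measure $p\bar p\rho$ has two atoms at each level, with masses $\frac12R(1-R)$ and $\frac12R^*(1-R^*)$. Write their positions and masses as
$$m-se^{-\zeta},\quad m+se^{\zeta}\qquad\text{and}\qquad\frac{Ze^{\zeta}}{2\cosh\zeta},\quad\frac{Ze^{-\zeta}}{2\cosh\zeta}.$$
The total mass is $Z$, the mean is $m$ and the variance is $s^2$, whatever the value of $\zeta$. All four parameters are analytic on $[0,1]$. Under $q\mapsto\bar q$, the functions $Z$ and $s$ are even, while $m-\frac12$ and $\zeta$ are odd.

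Replace $\zeta$ by $\zeta+\varepsilon\sin2\pi q$, which preserves these symmetries. Let $\tilde R$ be the new lower position and $\tilde Z_1$ its mass. For small $\varepsilon>0$, the function $\tilde R$ is analytic, increases from $1/4$ to $1/2$, and is not affine.

Define $\tilde\nu$, supported on an interval $[0,x_1]$, by
$$\tilde Q^{-1}(q)=\int_0^q\frac{2\tilde Z_1}{\tilde R(1-\tilde R)}.$$
Set $\tilde P=\tilde R\circ\tilde Q$ on $[0,x_1]$. Complete $\tilde\mu$ with uniform mass $1/4$ on $[-L,0]$ and uniform mass $1/2$ on $[x_1,x_1+2]$. Then $p\bar p\tilde\rho$ consists of exactly the perturbed atoms.

For $N\le4$, the kernel $K_{N,M}$ is $p\bar p$ times a polynomial of degree at most two in $p$. Its integral is therefore unchanged, and (1) gives
$$\tilde w_{N,M}-w_{N,M}=\tilde w_{1,1}-w_{1,1}=(L-1)/8+O(\varepsilon).$$
The last term does not depend on $L$, so some $L$ near $1$ makes the difference zero. Finally, the strict Jensen inequality gives
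$$D_{KL}(\tilde\nu\|\tilde\mu)=-\int_0^1\log\tilde R'\,dq>\log4=D_{KL}(\nu\|\mu).\qquad∎$$

### A.7 Proof of Proposition 4.2

**A representation for equal sizes.** At a point $x$ with $(P,Q)=(p,q)$, the difference $S_N$ of the two counts is a random walk. Its steps $+1,-1,0$ have probabilities $p\bar q$, $\bar pq$ and $c=pq+\bar p\bar q$.

By exchangeability, $\mathbb E[\,|S_N|/N\mid S_{N+1}]=|S_{N+1}|/(N+1)$ whenever $S_{N+1}\ne0$. With $u=p\bar pq\bar q$, it follows that
$$\begin{aligned}
\frac{\mathbb E|S_N|}N-\frac{\mathbb E|S_{N+1}|}{N+1}&=\frac{\mathbb P(S_{N+1}=0,\ S_N\ne0)}N\\
&=2u\sum_n\binom{N-1}{2n}\binom{2n}n\frac{u^nc^{N-1-2n}}{n+1}\\
&=\frac1\pi\int z^{N-1}\sqrt{(4u-(z-c)^2)_+}\,dz.
\end{aligned}$$
The last step uses the Catalan moments of the semicircle law.

Write $P=\sin^2\vartheta$ and $Q=\sin^2\phi$ with angles in $[0,\pi/2]$, and put $z_\pm=\cos^2(\vartheta\mp\phi)$. All differences $w_{N,N}-w_{N+1,N+1}$ are then determined by the function
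$$\mathcal S(z)=\int_{\mathbb R}\sqrt{(z_+(x)-z)_+\,(z-z_-(x))_+}\;dx.$$
Since $w_{N,N}\to W(\mu,\nu)$ under finite means, it suffices to preserve $\mathcal S$ and $W(\mu,\nu)$.

**The perturbation.** Take $Q=(1+x)/2$ on $[-1,1]$. Let $P=Q$ on $[-1,0]$ and $P=Q+x(1-x)/4$ on $[0,1]$. The total variation distance is $1/16$.

At $x=1/2$ we have $0<z_-<z_+<1$ and $\vartheta'>\phi'>0$, so $z_\pm'\neq0$. Choose a small open interval $I$ around $1/2$ such that these derivatives are nonzero on its closure, and the ranges of $z_\pm$ there are disjoint subsets of $(0,1)$.

Replace $P$ by $P+\varepsilon\psi$, where $\psi\in C_c^\infty(I)$, $\int\psi=0$ and $\psi(1/2)>0$. For small $\varepsilon>0$ this is a CDF. The distance $W(\mu,\nu)$ is unchanged, and the total variation distance now exceeds $1/16$.

Let $\delta\mathcal S$ be the resulting change in $\mathcal S$. In the integral defining $\delta\mathcal S$, insert a smooth cutoff supported in $I$ and equal to $1$ on the support of $\psi$. The substitutions $y=z_\pm(x)-z$ then show that $\delta\mathcal S$ is jointly smooth in $(z,\varepsilon)$. So $h=\delta\mathcal S/\sqrt{1-z}$ has compact support in $(0,1)$ and is $O(\varepsilon)$ in $C^2$.

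**The correction.** We use Abel inversion. The function
$$\tau(y)=\frac2\pi\int_0^y\frac{h''(t)}{\sqrt{y-t}}\,dt$$
is uniformly $O(\varepsilon)$ and, by Fubini's theorem, satisfies $\int_0^z\sqrt{z-y}\,\tau(y)\,dy=h(z)$.

On the left half, $P=Q=p\in[0,1/2]$, so $z_+=1$ and $z_-=(1-2p)^2$. Keeping the point $x=0$ fixed, change the common length element there from $dx=2\,dp$ to
$$dx=\big[2-4(1-2p)\,\tau((1-2p)^2)\big]\,dp.$$
This is positive for small $\varepsilon$. It changes $\mathcal S$ by $-\sqrt{1-z}\,h=-\delta\mathcal S$, and it affects neither $W(\mu,\nu)$ nor the total variation distance. The resulting pair has the original sequence $w_{N,N}$ and a larger total variation distance. ∎
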